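# Sharp Deterministic Oracle Complexity for Constrained Goldstein Stationarity and the Euler Characteristic of the Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-accuracy deterministic oracle complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function on any fixed compact connected Lipschitz domain $\mathcal X\subset\mathbb R^d$, $d\ge2$, for small $\delta$. The answer depends on the Euler characteristic $\chi(\mathcal X)$. If $\chi(\mathcal X)\neq0$, the complexity is $\Theta(\delta^{-(d-1)})$ for all sufficiently small $\epsilon$, including $\epsilon=0$, and subgradients alone attain it. If $\chi(\mathcal X)=0$, the complexity at fixed $\delta$ is $\widetilde\Theta(\epsilon^{-(d-1)/2})$, and function values alone attain it. On a spherical shell, for example, exact Goldstein stationarity has finite complexity if and only if $d$ is odd. The main technical result is an algorithm that uses $\mathcal O(\epsilon^{-(d-1)/2}\log^3(1/\epsilon))$ function values on every compact set with nonempty interior. Its exponent is optimal in every dimension $d\ge2$.

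## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X}f(x),$$
where $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and $\mathcal X$ is a known compact set. Neither is assumed to be smooth or convex. Following Ding and Yuan [8], a feasible point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $S_\delta(x)\le\epsilon$, where
$$S_\delta(x)=\operatorname{dist}\Bigl(0,\ \operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)\cap\mathcal X}\bigl(\partial f(y)+N_{\mathcal X}(y)\bigr)\Bigr).\tag{1.1}$$
They prove that deterministic algorithms need $\exp(\Omega(d))$ oracle calls on products of well-rounded convex bodies. They leave open what happens on other feasible sets, and how the complexity depends on the accuracy. We study both questions with the feasible set held fixed.

The adversary in [8] reports the value zero at every query and takes its gradients from a vector field that need not have a potential. On a convex body, a field that points outward on the boundary must vanish somewhere, so the adversary has to hide the zero. On other sets no zero is needed. For example, let $\mathcal X=\{1\le\|y\|\le2\}$ with $d$ even, and let $J$ be an orthogonal skew-symmetric matrix. The field
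$$V(y)=Jy+\bigl(\|y\|-\tfrac32\bigr)y$$
points outward on both boundary spheres and never vanishes on $\mathcal X$. No such field exists when $d$ is odd.

Our main result, Theorem 3.1, shows that this distinction decides the complexity. For small $\delta$ and $\epsilon\to0$, the optimal numbers of calls are as follows. The notation $\widetilde\Theta$ suppresses logarithms and constants depending on $\delta$.

| Oracle | $\chi(\mathcal X)\ne0$ | $\chi(\mathcal X)=0$ |
|---|---|---|
| Local oracle | $\Theta(\delta^{-(d-1)})$ | $\widetilde\Theta(\epsilon^{-(d-1)/2})$ |
| Values only | $\widetilde\Theta(\epsilon^{-(d-1)/2})$ | $\widetilde\Theta(\epsilon^{-(d-1)/2})$ |
| Subgradients only | $\Theta(\delta^{-(d-1)})$ | $\infty$ |

Most of the work lies in the upper bound with exponent $(d-1)/2$. Certifying stationarity from values requires excluding $N\asymp\epsilon^{-(d-1)}$ possible descent directions. A pair of points along which $f$ fails to decrease excludes one direction, so $\sqrt N$ points supply just enough pairs. However, the algorithm must first locate a region where many pairs are useful, and $f$ may decrease slowly for about $1/\epsilon$ steps. Spending $\sqrt N$ calls on each step would lose a power of $\epsilon$.

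We separate the two tasks. Bisection along long feasible paths produces well-spread segments on which $f$ does not decrease appreciably, at logarithmic cost per segment. We then join the endpoints of these segments by a network on about $\sqrt N$ points. Every cut of this network contains a large fraction of the remaining directions, and a sublevel set of $f$ defines such a cut.

### 1.1 Related work

Randomized algorithms find Goldstein stationary points with dimension-free complexity [6, 21]. Buzaglo and Kornowski [1] extend this to convex constraints under a related criterion. Jordan et al. [15] and Tian and So [19] rule out dimension-free deterministic algorithms. The paper [15] also shows that function values are indispensable to deterministic algorithms in the unconstrained problem.

Kornowski [16] and Ding and Yuan [7] prove unconstrained lower bounds of the form $(1/\epsilon)^{\Omega(d)}$. The latter paper gives a value-only algorithm of the same exponential order in $d$ at fixed accuracies. These results do not determine the exponent of $1/\epsilon$ in a given dimension. Our lower bounds use the interpolation construction and the counting of query pairs from [7, 8], where the number $(d-1)/2$ is implicit; see also [16]. The new conclusions are that this exponent is attained, and that for a local oracle it is necessary exactly when $\chi(\mathcal X)=0$.

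The role of the Euler characteristic in the existence of equilibria on nonsmooth sets is classical; see Cornet and Czarnecki [5]. Goldberg and Hollender [10] study the computation of zeros of vector fields on spheres and surfaces. For smooth objectives, Hollender and Zampetakis [14] use periodic functions to separate the unconstrained problem from the box-constrained problem of [9]. Bisection guided by a topological index, and the optimal query bound for Brouwer fixed points, come from [3, 12].

Two auxiliary estimates borrow ideas from harmonic analysis. Lemma 4.2 is a variant of Wolff's two-ends reduction [20], and Lemma 4.3 counts tube intersections in the manner of Córdoba [4].

### 1.2 Organization

Section 2 fixes the geometric assumptions and the oracle models. Section 3 states the classification. Sections 4 and 5 give the two algorithms, and Section 6 proves the lower bounds. Section 7 lists remaining questions. The appendix proves two geometric lemmas.

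## 2 Preliminaries and geometric background

### 2.1 Notation and stationarity measure

We write $\mathbb B_r(x)$ for the closed Euclidean ball, $\partial f$ for the Clarke subdifferential [2], and $N_{\mathcal X}$ for the limiting normal cone [18]. The uniform probability measure on $\mathbb S^{d-1}$ is $\mathfrak m$. Throughout, $d\ge2$. Put
$$\mathcal N_\delta(x)=\bigcup_{y\in\mathbb B_\delta(x)\cap\mathcal X}N_{\mathcal X}(y),\qquad K_\delta(x)=\{u\mid\langle u,\nu\rangle\le0\ \text{for all }\nu\in\mathcal N_\delta(x)\}.$$
The set $K_\delta(x)$ is a closed convex cone. A *descent direction at $x$* is a unit vector $u\in K_\delta(x)$ such that $\langle u,g\rangle\le-\epsilon$ for all $g\in\partial f(y)$ and all $y\in\mathbb B_\delta(x)\cap\mathcal X$.

**Lemma 2.1 (Descent directions).** *Let $\mathcal X$ be closed and let $x\in\mathcal X$.*

*(i) If $S_\delta(x)>\epsilon$, there is a descent direction at $x$.*

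*(ii) If $z\in\mathcal X$, $w\in K_\delta(x)$, and $\|z-x\|+2\|w\|\le\delta$, then $z+w\in\mathcal X$.*

*Proof.* (i) Let $g_*$ be the shortest vector in the closure of the convex hull in (1.1), and put $u=-g_*/\|g_*\|$. Then $\langle u,g+\nu\rangle\le-\epsilon$ for every sum $g+\nu$ occurring in (1.1). Taking $\nu=0$ gives the required inequality. Scaling $\nu$ to infinity gives $u\in K_\delta(x)$.

(ii) Let $\varphi(t)=\operatorname{dist}(z+tw,\mathcal X)^2$ for $t\in[0,1]$. A point $y\in\mathcal X$ nearest to $z+tw$ lies in $\mathbb B_\delta(x)$, and $z+tw-y\in N_{\mathcal X}(y)$. Hence, for $s\ge0$,
$$\varphi(t+s)\le\|z+(t+s)w-y\|^2\le\varphi(t)+s^2\|w\|^2.$$
The Lipschitz function $\varphi$ is therefore nonincreasing, and $\varphi(0)=0$. ∎

### 2.2 Geometry of constraint sets

A *Lipschitz domain* will mean a nonempty compact connected set that, near each boundary point and after a rotation, coincides with the epigraph of a Lipschitz function. Examples are convex bodies and compact sets that are star-shaped with respect to a ball. So are compact connected sets defined by smooth inequalities satisfying the Mangasarian–Fromovitz condition.

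A vector field $V$ is *outward* if $\langle V(y),\nu\rangle>0$ for all $y\in\partial\mathcal X$ and all nonzero $\nu\in N_{\mathcal X}(y)$. Every boundary point has a nonzero normal, so an outward field has no zeros on $\partial\mathcal X$. The following form of the Poincaré–Hopf theorem is proved in the appendix.

**Lemma 2.2 (Outward fields).** *Every Lipschitz domain has a smooth outward field $V:\mathbb R^d\to\mathbb R^d$ with the following properties.*

*(i) The Brouwer degree $\deg(V,\operatorname{int}\mathcal X,0)$ equals $\chi(\mathcal X)$.*

*(ii) The field has finitely many zeros in $\mathcal X$, and near each it is an invertible affine map.*

*(iii) If $\chi(\mathcal X)=0$, the field has no zeros in $\mathcal X$.*

The set of pairs $(y,\nu)$ with $\nu$ a unit normal at $y$ is compact. Thus there are $a\in(0,1/2]$ and $\delta_0>0$ such that, for $\delta\le\delta_0$ and $x\in\mathcal X$,
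$$\langle V(x),\nu\rangle\ge a\|V(x)\|\,\|\nu\|>0\qquad\text{for all }\nu\in\mathcal N_\delta(x)\setminus\{0\}.\tag{2.1}$$

### 2.3 Deterministic algorithms and oracle complexity

An algorithm knows $\mathcal X,L,\delta,\epsilon$. It chooses each query, and finally its output, as a function of the preceding responses. Only oracle calls are counted.

At a point $q\in\mathbb R^d$, a *local oracle* reveals the germ of $f$ at $q$, as in [8, 19]. A *value oracle* returns $f(q)$. A *subgradient oracle* returns an arbitrary element of $\partial f(q)$. Let $\mathcal T$, $\mathcal T^{\rm val}$, and $\mathcal T^{\rm sub}$ be the corresponding optimal worst-case numbers of calls needed to return $x\in\mathcal X$ with $S_\delta(x)\le\epsilon$. The worst case is taken over all $L$-Lipschitz objectives. Clearly
$$\mathcal T\le\min\{\mathcal T^{\rm val},\mathcal T^{\rm sub}\}.$$
The initial objective-value gap is automatically at most $L\operatorname{diam}\mathcal X$.

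## 3 Oracle complexity on Lipschitz domains

**Theorem 3.1 (Classification).** *Let $\mathcal X\subset\mathbb R^d$ be a Lipschitz domain. There are constants $\delta_0,\epsilon_0,c,C>0$ depending only on $\mathcal X$, and for each $\delta\in(0,\delta_0]$ a constant $C_\delta$, such that the following hold.*

*(i) If $\chi(\mathcal X)\ne0$ and $0\le\epsilon\le L\delta^2$, then*
$$c\,\delta^{-(d-1)}\le\mathcal T\le\mathcal T^{\rm sub}\le C\,\delta^{-(d-1)}.$$

*(ii) If $\chi(\mathcal X)=0$ and $0<\epsilon\le\epsilon_0L$, then $\mathcal T^{\rm sub}=\infty$ and*
$$c\Bigl(\frac L\epsilon\Bigr)^{(d-1)/2}\le\mathcal T\le\mathcal T^{\rm val}\le C_\delta\Bigl(\frac L\epsilon\Bigr)^{(d-1)/2}\log^3\frac L\epsilon .$$

*(iii) The two bounds on $\mathcal T^{\rm val}$ in (ii) hold for every value of $\chi(\mathcal X)$.*

*All lower bounds hold already for $L$-Lipschitz objectives of class $C^\infty$.*

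The upper bounds are Theorems 4.1 and 5.1. The lower bounds are proved in Section 6.

**Corollary 3.2 (Exact stationarity).** *For $\delta\le\delta_0$, the complexity of finding a $(\delta,0)$-Goldstein stationary point with a local oracle is finite if and only if $\chi(\mathcal X)\ne0$.*

*Proof.* Take $\epsilon=0$ in (i), and let $\epsilon\downarrow0$ in (ii). ∎

**Remark 3.3 (Examples).** The product domains and the compact star-shaped sets of [8] are contractible. On them, no lower bound can grow indefinitely with $1/\epsilon$ at fixed $\delta$.

The shell $\{1\le\|x\|\le2\}$ falls under (i) for odd $d$ and under (ii) for even $d$. A planar disc with $k$ holes falls under (ii) only when $k=1$. The relaxed orthogonality constraint
$$\{W\in\mathbb R^{p\times k}\mid\|W^\top W-I\|_F\le1/2\},\qquad 2\le k<p,$$
is homotopy equivalent to a Stiefel manifold and falls under (ii).

## 4 Complexity upper bound from function values

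**Theorem 4.1 (Value-oracle upper bound).** *Let $\mathcal X\subset\mathbb R^d$ be any compact set with nonempty interior, and let $\delta>0$. There is a constant $C=C(\mathcal X,\delta)$ such that, for $0<\epsilon\le L/2$,*
$$\mathcal T^{\rm val}\le C\,(L/\epsilon)^{(d-1)/2}\log^3(L/\epsilon).$$
*The algorithm queries only feasible points.*

In this section, $c$ and $C$ denote positive constants that may depend on $\mathcal X$ and $\delta$.

### 4.1 Deleting candidate directions

We may take $L=1$ and assume that $\epsilon$ is small. Replacing $(f,\mathcal X,\delta)$ by $(sf(\cdot/s),s\mathcal X,s\delta)$ preserves the stationarity measure. Thus, with $r=100d$, we may also assume
$$\delta\ge4r,\qquad \mathcal X_r:=\{y\mid\mathbb B_r(y)\subseteq\mathcal X\}\ne\varnothing .$$
Fix $x_1,\dots,x_J\in\mathcal X$ such that every feasible point is within distance $r$ of one of them. The output will be one of these points.

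Partition $\mathbb S^{d-1}$ into $N\asymp\epsilon^{-(d-1)}$ Borel *cells*, each of diameter at most $\epsilon/(200d)$ and measure $\asymp1/N$. The Voronoi cells of a maximal separated set have these properties. Put $\ell=\log N$, and for each cell $\omega$ define
$$\Sigma_\omega=\{tu\mid u\in\omega,\ 1\le t\le13\}.$$
Then $\operatorname{vol}\Sigma_\omega\le C/N$. For every $u\in\omega$, the set $\Sigma_\omega-\Sigma_\omega$ lies within distance $C\epsilon$ of the line $\mathbb Ru$.

For each $j$ the algorithm keeps a list $\mathcal U_j$, which initially consists of the cells meeting $K_\delta(x_j)$. It may delete $\omega$ from $\mathcal U_j$ whenever it finds points $z,z'$ with
$$\mathbb B_{13}(z)\subseteq\mathcal X\cap\mathbb B_\delta(x_j),\qquad z'-z\in\Sigma_\omega,\qquad f(z')>f(z)-\epsilon/2 .\tag{4.1}$$
Such a cell contains no descent direction $u$ at $x_j$. Otherwise, with $t=\|z'-z\|\in[1,13]$, Lebourg's mean value theorem [2] would give
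$$f(z')\le f(z+tu)+\frac{t\epsilon}{200d}\le f(z)-\frac\epsilon2 .$$
By Lemma 2.1(i), $S_\delta(x_j)\le\epsilon$ as soon as $\mathcal U_j$ is empty.

### 4.2 An adapted basis and well-spread points

The remaining directions can form an arbitrary set, possibly concentrated near a subspace. The next lemma, proved in the appendix, supplies coordinates adapted to that set.

**Lemma 4.2 (Adapted basis).** *Let $U\subseteq\mathbb S^{d-1}$ be a Borel set with $\mathfrak m(U)\ge e^{-\ell}$, where $\ell\ge2$. There are a basis $b_1,\dots,b_d\in U$ and Borel sets $U_1,\dots,U_d\subseteq U$ such that*
$$\mathfrak m(U_k)\ge\frac{c\,\mathfrak m(U)}{\ell},\qquad U_k\subseteq b_k+\Bigl\{\sum_it_ib_i\ \Big|\ |t_i|\le\frac1{100d}\Bigr\},$$
*where $c>0$ depends only on $d$.*

Fix an index $j$ whose list has $n>\sqrt N$ cells. Apply the lemma to their union, so that $\mathfrak m(U_k)\ge cn/(\ell N)$. For a constant $\gamma\in(0,1]$ to be chosen in Section 4.4, define
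$$v=|\det(b_1,\dots,b_d)|\le1,\qquad w=20\sum_kb_k,\qquad m=\lceil\gamma v\sqrt N\rceil .$$
Tile $\mathbb R^d$ by the lattice translates of $\{\sum_kt_kb_k\mid0\le t_k<1\}$. A tile has volume $v$ and diameter at most $d$, so at most $C/v$ tiles meet $\mathcal X$.

Let $P\subseteq\mathcal X$ be finite. A direction in the cell $\omega$ is *blocked at $p$* if
$$(p+\Sigma_\omega)\cap(p'+\Sigma_\omega)\ne\varnothing$$
for some $p'\in P$ in the same tile as $p$. The point $p$ is *forbidden by $P$* if more than half of $U_1$ and more than half of $U_2$, by measure, are blocked at $p$.

**Lemma 4.3 (Volume of the forbidden set).** *If $P$ has fewer than $m$ points in each tile, the forbidden points have volume at most $C\gamma^2\epsilon$, where $C$ does not depend on $\gamma$.*

*Proof.* Draw $u_1\in U_1$ and $u_2\in U_2$ uniformly and independently. At a forbidden point, both are blocked with probability at least $1/4$. By Fubini's theorem it suffices to bound, for fixed $u_1,u_2$, the volume of the set on which both are blocked.

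By Lemma 4.2,
$$\sin\angle(u_1,u_2)\ge|\det(u_1,u_2,b_3,\dots,b_d)|\ge v/2 .$$
A point at which both directions are blocked lies within $C\epsilon$ of two lines $p'+\mathbb Ru_1$ and $p''+\mathbb Ru_2$, where $p',p''\in P$ belong to one tile. Each such pair contributes volume at most $C\epsilon^d/v$. Since $m-1\le\gamma v\sqrt N$, the total is at most
$$\frac Cv\cdot\gamma^2v^2N\cdot\frac{C\epsilon^d}v\le C\gamma^2\epsilon .\qquad∎$$

### 4.3 Deleting many directions at once

**Lemma 4.4 (Amplification).** *Let $p_1,\dots,p_m$ lie in one tile, and suppose that no $p_i$ is forbidden by $\{p_1,\dots,p_{i-1}\}$. Suppose also that $\mathbb B_{r-1}(p_1)\subseteq\mathcal X\cap\mathbb B_\delta(x_j)$, that the values $f(p_i)$ are known, and that*
$$f(p_i+w)>f(p_i)-\epsilon/2\qquad(1\le i\le m).\tag{4.2}$$
*Then $C\ell\sqrt N$ further queries suffice to delete at least $cn/\ell$ cells from $\mathcal U_j$. The constants may depend on $\gamma$.*

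*Proof.* Randomness is used only to show that a suitable query set exists.

**Step 1: Endpoints.** Let $\theta$ be a median of the values $f(p_i)$. The sets
$$I^-=\{i\mid f(p_i)\le\theta\},\qquad I^+=\{i\mid f(p_i)\ge\theta\}$$
each have at least $m/2$ elements.

Let $D_i$ consist of the directions in $U_1\cup U_2$ that are not blocked at $p_i$ by its predecessors. Then $\mathfrak m(D_i)\ge cn/(\ell N)$. Moreover, for each cell $\omega$,
$$\text{the sets }p_i+\Sigma_\omega\text{ with }\omega\cap D_i\neq\varnothing\text{ are pairwise disjoint.}\tag{4.3}$$

Let $o$ be the base vertex of the tile, and write
$$R[\alpha,\beta]=o+\Bigl\{\sum_kt_kb_k\ \Big|\ \alpha\le t_k\le\beta\Bigr\}.$$
Thus $p_i\in R[0,1]$ and $p_i+w\in R[20,21]$. All new queries will lie in $R=R[-2,23]$. This set has volume $25^dv$, and each of its points satisfies the first condition in (4.1).

**Step 2: A random path.** Choose $i\in I^-$, $u_0\in D_i$, and $t_0\in[1,2]$ uniformly. Set $Z_0=p_i$ and $Z_1=Z_0+t_0u_0$, so that $Z_1\in R[-1,4]$.

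Independently, choose $Y\in R[10,11]$ and $u_k\in U_k$, $1\le k\le d$, uniformly. In the basis $(b_k)$, the matrix $(u_1,\dots,u_d)$ differs from the identity by at most $1/100$ in the maximum-row-sum norm. The coordinates of $Y-Z_1$ lie in $[6,12]$. Hence
$$Y-Z_1=\sum_{k=1}^dt_ku_k$$
for unique coefficients $t_k\in[5,13]$. Set $Z_{k+1}=Z_k+t_ku_k$ for $1\le k\le d$, so that $Z_{d+1}=Y$.

Conditional on $Z_0,Z_1,u_1,\dots,u_d$, the vector $(t_1,\dots,t_d)$ has density at most $C$. Therefore the law of the path is at most $C$ times the law of the *free path*, in which $t_1,\dots,t_d$ are instead drawn independently and uniformly from $[5,13]$. The free path stays in $R$.

Let $\bar\nu_k$ be the law of the $k$-th point of the free path, and let $\pi_k$ be the law of $(Z_k,Z_{k+1})$. Given the past, each step of the free path has density at most $C\ell N/n$. Thus, for $0\le k\le d$,
$$\pi_k(dz,dz')\le\frac{C\ell N}{n}\,\mathbf 1\Bigl[z'-z\in\bigcup_{\omega\in\mathcal U_j}\Sigma_\omega\Bigr]\,\bar\nu_k(dz)\,dz' .\tag{4.4}$$
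We also claim that, for each cell $\omega$,
$$\mathbb P\bigl(Z_{k+1}\in dz',\ Z_{k+1}-Z_k\in\Sigma_\omega\bigr)\le\frac{C\ell^2N}{mn}\,dz' .\tag{4.5}$$
For $k=0$, property (4.3) shows that at most one index $i$ contributes at each $z'$. This gives the stronger bound $C\ell N/(mn)$. Summing over the $n$ cells shows that $\bar\nu_1$ has density at most $C\ell N/m$. The same bound holds for every $\bar\nu_k$ with $k\ge1$, because the later steps of the free path are independent of the past. Each of those steps lies in $\Sigma_\omega$ with probability at most $C\ell/n$. Multiplying the two bounds proves (4.5) for $k\ge1$.

Define sampling laws as follows. Let $\lambda_0=\bar\nu_0$, let $\lambda_{d+1}$ be uniform on $R$, and let $\lambda_k=\frac12(\bar\nu_k+\lambda_{d+1})$ for $1\le k\le d$. For $k\ge1$, the density of $\lambda_k$ is at least $c/v$ on $R$. Put
$$\rho_k=\frac{d\pi_k}{d(\lambda_k\otimes\lambda_{k+1})},\qquad\rho_{k,\omega}(z,z')=\rho_k(z,z')\,\mathbf 1[z'-z\in\Sigma_\omega].$$
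Using (4.4), (4.5), $v\le1$, and $m\ge\gamma v\sqrt N$, we obtain, almost everywhere,
$$\rho_k\le\frac{C\ell N}n,\qquad\int\rho_{k,\omega}(z,z')\,\lambda_{k+1}(dz')\le\frac{C\ell}n,\qquad\int\rho_{k,\omega}(z,z')\,\lambda_k(dz)\le\frac{C\ell^2\sqrt N}{n}.\tag{4.6}$$

Construct a second random path in the same way, starting at $p_i+w$ with $i\in I^+$ and taking negated steps to a uniform point of $R[10,11]$. Reflection in the center of $R$ turns this into the preceding situation. Property (4.3) is preserved, because $\Sigma_\omega-\Sigma_\omega$ is symmetric. Hence the same estimates hold for the second path, with $-\Sigma_\omega$ in place of $\Sigma_\omega$.

**Step 3: A sparse network.** Let $M=\lceil C_1\ell\sqrt N\rceil$, where $C_1\ge1$ is a large constant. For $0\le k\le d+1$, let layer $k$ consist of $M$ independent samples from $\lambda_k$. Different layers are independent, and repeated samples count as different vertices. Give the edge from $z$ in layer $k$ to $z'$ in layer $k+1$ the weight $\rho_k(z,z')/M^2$.

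Do the same for the second path, using the same layer $d+1$, and reverse its edges. The result is a directed network with $2d+3$ layers. Its first layer consists of points $p_i$ with $i\in I^-$, and its last layer consists of points $p_i+w$ with $i\in I^+$. Almost surely, the displacement along each edge of positive weight lies in $\Sigma_\omega$ for some $\omega\in\mathcal U_j$. Call $\omega$ the *label* of the edge.

We first show that the weights nearly form a unit flow. Give a vertex $z$ in layer $k$ of either half the mass $\phi_k(z)/M$, where $\phi_k$ is the density of the law of $Z_k$ with respect to $\lambda_k$. The two halves assign the same masses to their common layer, and the first layer has total mass one.

Conditional on a vertex, the total weight of the edges joining it to an adjacent layer has mean equal to its mass. Let $\mathrm{Err}$ be the sum, over all vertices and their adjacent layers, of the absolute deviations from these means. By the variance bound for an independent sum and the Cauchy–Schwarz inequality, either side of one pair of adjacent layers contributes at most
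$$\Bigl(\frac1M\iint\rho_k^2\,d\lambda_k\,d\lambda_{k+1}\Bigr)^{1/2}\le\Bigl(\frac{C\ell N}{nM}\Bigr)^{1/2}\le\Bigl(\frac C{C_1}\Bigr)^{1/2}$$
in expectation. Here we used $\iint\rho_k=1$ and $n>\sqrt N$. Choose $C_1$ so that $\mathbb E\,\mathrm{Err}\le1/8$.

Next we show that the weight is spread over many labels. Let $A_{k,\omega}$ be the total weight with label $\omega$ between layers $k$ and $k+1$ of one half. Its mean is $\alpha_{k,\omega}=\iint\rho_{k,\omega}$. We have $\sum_\omega\alpha_{k,\omega}=1$, and $\alpha_{k,\omega}\le C\ell/n$ by (4.6).

Expand $A_{k,\omega}^2$ according to whether two edges share no endpoint, the endpoint in layer $k$, the endpoint in layer $k+1$, or both endpoints. By (4.6),
$$\mathbb EA_{k,\omega}^2\le\alpha_{k,\omega}\Bigl(\frac{C\ell}n+\frac{C\ell}{nM}+\frac{C\ell^2\sqrt N}{nM}+\frac{C\ell N}{nM^2}\Bigr)\le\frac{C\ell}n\,\alpha_{k,\omega}.$$
Let $A_\omega$ be the total weight with label $\omega$ in the whole network. Summing over the $2d+2$ pairs of layers gives $\mathbb E\sum_\omega A_\omega^2\le C\ell/n$. By Markov's inequality, some realization satisfies
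$$\mathrm{Err}\le\frac12,\qquad\sum_\omega A_\omega^2\le\frac{C\ell}n .\tag{4.7}$$
These conditions involve only information already available to the algorithm. It fixes such a realization and queries its $(2d+3)M$ vertices.

**Step 4: The sublevel cut.** Let $\mathcal L$ consist of the vertices outside the last layer at which $f\le\theta$. This set contains the whole first layer. Summing outgoing minus incoming weight over $\mathcal L$ shows that the edges leaving $\mathcal L$ have total weight at least $1-\mathrm{Err}\ge1/2$.

For such an edge $(z,z')$, either $f(z')>\theta$, or $z'$ belongs to the last layer and $f(z')>\theta-\epsilon/2$ by (4.2). In both cases (4.1) holds, so its label can be deleted. If $\mathcal D$ is the set of these labels, (4.7) gives
$$\frac14\le\Bigl(\sum_{\omega\in\mathcal D}A_\omega\Bigr)^2\le\#\mathcal D\cdot\frac{C\ell}n .$$
Thus $\#\mathcal D\ge cn/\ell$. ∎

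### 4.4 Proof of Theorem 4.1

Call $j$ *small* if $\#\mathcal U_j\le\sqrt N$, and *large* otherwise. The algorithm keeps a vector $\bar w_j\in K_\delta(x_j)$ of norm at most $r$ for every $j$.

If $j$ is small, $\bar w_j$ is any unit vector of $K_\delta(x_j)$ in a cell of $\mathcal U_j$.

If $j$ is large, the algorithm keeps the data of Section 4.2, including $w_j$ and $m_j$, and a set $P_j$ that is initially empty. For each $b_k$, choose $\bar b_k\in K_\delta(x_j)$ in the same cell, and put $\bar w_j=20\sum_k\bar b_k$. Then $\|w_j-\bar w_j\|\le\epsilon/10$.

Let $\Lambda=\lceil4\operatorname{diam}(\mathcal X)/\epsilon\rceil$. While no list is empty, perform the following round.

1. **Build a path.** Take $y_0\in\mathcal X_r$. For $0\le k<\Lambda$, choose $j_k$ with $\|y_k-x_{j_k}\|\le r$, and put $y_{k+1}=y_k+\bar w_{j_k}$. Lemma 2.1(ii), applied to every point of $\mathbb B_r(y_k)$, shows that $y_{k+1}\in\mathcal X_r$.

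2. **Translate it.** Choose $\xi\in\mathbb B_1(0)$ such that $y_k+\xi$ is not forbidden by $P_{j_k}$ whenever $j_k$ is large. By Lemma 4.3, the excluded vectors $\xi$ have volume at most $\Lambda C\gamma^2\epsilon\le C\gamma^2$. We fix $\gamma$ small enough that a choice always exists.

3. **Bisect.** The numbers $a_k=f(y_k+\xi)+k\epsilon/4$ satisfy $a_\Lambda\ge a_0$. Repeatedly halve the index interval, keeping a half whose right endpoint has value at least that of its left endpoint. After $\mathcal O(\ell)$ queries this gives $k$ with $a_{k+1}\ge a_k$. For $j=j_k$ and $p=y_k+\xi$, we have
$$f(p+\bar w_j)\ge f(p)-\epsilon/4,\qquad\mathbb B_{r-1}(p)\subseteq\mathcal X\cap\mathbb B_\delta(x_j).$$

4. **Update.** If $j$ is small, delete the cell containing $\bar w_j$, as permitted by (4.1). If $j$ is large, add $p$ to $P_j$. It satisfies (4.2), because $1/4+1/10<1/2$. If its tile now contains $m_j$ points of $P_j$, apply Lemma 4.4. Whenever $\mathcal U_j$ changes, recompute the data for $j$ and empty $P_j$. The data for the other indices are retained.

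Once a list $\mathcal U_j$ is empty, return $x_j$. Section 4.1 shows that this output is correct.

It remains to count the queries charged to one index $j$. While $j$ is large, the number of insertions between two changes of its list is at most
$$1+(m_j-1)\,C/v\le C\sqrt N.$$
These insertions and the subsequent application of Lemma 4.4 cost $\mathcal O(\ell\sqrt N)$ queries. Each application multiplies $\#\mathcal U_j$ by at most $1-c/\ell$, so there are $\mathcal O(\ell^2)$ applications. Once $j$ is small, it is selected in at most $\sqrt N$ rounds.

Summing over the $J$ indices gives $\mathcal O(\ell^3\sqrt N)$ queries. ∎

## 5 Exact stationarity for nonzero Euler characteristic

From now on, constants depend only on $\mathcal X$.

**Theorem 5.1 (Subgradient-oracle upper bound).** *Let $\mathcal X$ be a Lipschitz domain with $\chi(\mathcal X)\ne0$, and let $\delta\le\delta_0$. Then $C\delta^{-(d-1)}$ subgradient queries suffice to find $x\in\mathcal X$ with $S_\delta(x)=0$.*

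*Proof.* Choose maximal $\delta/2$-separated sets $Q\subseteq\mathcal X$ and $Q'\subseteq\partial\mathcal X$. Choose a unit normal $\nu_q\in N_{\mathcal X}(q)$ for each $q\in Q'$. Let $g_q\in\partial f(q)$ denote the oracle response at $q\in Q$, whether or not that query is made. With $\eta_q(x)=\max\{0,\delta-\|x-q\|\}$, define a continuous field on $\mathcal X$ by
$$W(x)=\frac{\sum_{q\in Q}\eta_q(x)g_q}{\sum_{q\in Q}\eta_q(x)}+t\sum_{q\in Q'}\eta_q(x)\nu_q ,\qquad t>0.$$
Every vector in $\mathcal N_\delta(x)$ is a recession direction of the closure of the convex hull in (1.1). Thus $W(x)$ belongs to that closure, and $W(x)=0$ implies $S_\delta(x)=0$.

By (2.1), we can fix $t$ so large that $\langle W,V\rangle>0$ on $\partial\mathcal X$ for every choice of vectors $g_q$ of norm at most $L$. Homotopy invariance and Lemma 2.2 give
$$\deg(W,\operatorname{int}\mathcal X,0)=\chi(\mathcal X)\neq0.$$

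Maintain an open cube $H$ such that $W$ has nonzero degree on $H\cap\operatorname{int}\mathcal X$. Initially $H\supset\mathcal X$. If its side length is $s\ge\delta$, split it into $2^d$ equal cubes, and query all points of $Q$ within distance $\delta$ of their boundaries. This takes $\mathcal O((s/\delta)^{d-1})$ calls and determines $W$ on the feasible parts of those boundaries.

If $W$ has a zero there, return it. Otherwise, additivity of the degree shows that one subcube has nonzero degree. These degrees are determined by the responses already received. Indeed, shrinking every unqueried $g_q$ to zero leaves $W$ unchanged on the cube boundaries and preserves $\langle W,V\rangle>0$ on $\partial\mathcal X$.

Continue with such a subcube. When $s<\delta$, a constant number of queries determines $W$ on $H\cap\mathcal X$, where it has a zero. Since $d\ge2$, the costs form a geometric series with sum $\mathcal O(\delta^{-(d-1)})$. ∎

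## 6 Oracle complexity lower bounds

By scaling the objective, we take $L=8$ throughout this section. We decrease $\delta_0$ when necessary.

### 6.1 Realizing the oracle responses

Let $G:\mathbb R^d\to\mathbb B_1(0)$ be any map, and let $a$ be the constant in (2.1). Call $x\in\mathcal X$ *regular for $G$* if there is a unit vector $e$ with
$$\langle e,G(y)\rangle\ge a\quad(y\in\mathbb B_{2\delta}(x)),\qquad\langle e,\nu\rangle\ge a\|\nu\|\quad(\nu\in\mathcal N_\delta(x)).$$
The next lemma adapts the interpolation construction of [7, 8].

**Lemma 6.1 (Interpolation).** *Let $x$ be regular for $G$, let $0<\epsilon\le a/6$, and let $Q\subset\mathbb R^d$ be finite. There are numbers $h_q$ and an $8$-Lipschitz $C^\infty$ function $f$ such that $S_\delta(x)\ge2\epsilon$ and*
$$f(z)=h_q+\langle G(q),z-q\rangle\quad\text{near each }q\in Q .$$
*If $\#Q\le(a/(6\epsilon))^{(d-1)/2}$, all $h_q$ can be taken to be zero.*

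*Proof.* We may assume $Q\ne\varnothing$. Put $\mu=2\epsilon\le a/3$. For a unit vector $u$ with $\|u-e\|\le a/2$, define
$$\psi(z)=\mu\langle u,z\rangle+\|z-\langle u,z\rangle u\|.$$
We choose $u$ and the numbers $h_q$ so that
$$h_p<h_q+\psi(p-q)\qquad\text{for all distinct }p,q\in Q.\tag{6.1}$$
In general, take $u$ parallel to no difference $p-q$, and put $h_q=\mu\langle u,q\rangle$.

Under the cardinality bound, we can instead take $h_q=0$. For one ordered pair, the directions $u$ with $\psi(p-q)\le0$ lie within distance $\mu$ of $(q-p)/\|q-p\|$. The orthogonal projection of the cap $\{\|u-e\|\le a/2\}$ onto $e^\perp$ contains a ball of radius $a/3$. There are fewer than $(a/(3\mu))^{d-1}$ ordered pairs. Comparing volumes in $e^\perp$ therefore gives a direction satisfying (6.1).

Let $s_q=G(q)$ for $q\in\mathbb B_{2\delta}(x)$, and let $s_q=\mu u$ otherwise. In both cases $\langle s_q,u\rangle\ge\mu$. For $\zeta>0$ smaller than every gap in (6.1), put
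$$f_0(z)=\min_{q\in Q}\Bigl(h_q+\max\{\langle s_q,z-q\rangle,\ \psi(z-q)-\zeta\}\Bigr).$$
This function is $\sqrt2$-Lipschitz and equals $h_q+\langle s_q,z-q\rangle$ near each $q$. It also satisfies $f_0(z+tu)\ge f_0(z)+\mu t$ for $t\ge0$, since each component does.

Let $\beta:[0,\infty)\to[0,1]$ be a $2$-Lipschitz function equal to one on $[0,1/2]$ and zero on $[1,\infty)$. For each $q\notin\mathbb B_{2\delta}(x)$, add to $f_0$ the function
$$\beta(\|z-q\|/s)\,\langle G(q)-s_q,z-q\rangle .$$
For small $s$, these corrections have disjoint supports that avoid $\mathbb B_{2\delta}(x)$, and their sum is $6$-Lipschitz. Finally, convolve with a smooth symmetric probability kernel of sufficiently small support. This preserves the affine germs and the Lipschitz bound.

The resulting function satisfies $\langle\nabla f,u\rangle\ge\mu$ on $\mathbb B_\delta(x)$. Also $\langle\nu,u\rangle\ge0$ for $\nu\in\mathcal N_\delta(x)$. Hence $S_\delta(x)\ge\mu$. ∎

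**Oracle simulation.** Suppose that an algorithm always succeeds within $T$ calls. Answer each query $q$ with the germ of $z\mapsto\langle G(q),z-q\rangle$, or with its value or gradient for the restricted oracles. Every finite list of these responses is realized by an admissible objective, namely a mollified sum of disjointly supported cutoffs as above. Thus the simulated run stops within $T$ calls and returns a feasible point $x$. By Lemma 6.1, for $0<\epsilon\le a/6$,
$$x\text{ is not regular for }G\quad\text{if}\quad T\le(a/(6\epsilon))^{(d-1)/2}.\tag{6.2}$$
A subgradient oracle does not reveal the numbers $h_q$. For that oracle, the conclusion holds for every finite $T$.

### 6.2 Proof of the lower bounds in Theorem 3.1

**Part (ii).** The field $V$ of Lemma 2.2 has no zeros in a neighborhood of $\mathcal X$. Let $G=V/\|V\|$ there, and let $G=0$ elsewhere. By uniform continuity and (2.1), every feasible $x$ is regular for $G$, with $e=G(x)$, once $\delta_0$ is small. Now (6.2) gives
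$$\mathcal T>(a/(6\epsilon))^{(d-1)/2},$$
and the observation following it gives $\mathcal T^{\rm sub}=\infty$.

**Part (iii).** All responses of the value oracle are zero, so $G$ can be chosen after the output $x$ is known. Take $G\equiv e$. Here $e=V(x)/\|V(x)\|$ if $\mathcal N_\delta(x)\ne\{0\}$, and $e$ is any unit vector otherwise. Then $x$ is regular by (2.1), and (6.2) applies.

**Part (i).** We use the following theorem of Chen and Deng [3]. For each $d\ge2$ there are $H,c>0$ with this property: for all sufficiently small $\rho>0$, any deterministic algorithm that finds a point with $\|F(z)-z\|\le\rho$ for every $H$-Lipschitz map $F:[-1,1]^d\to[-1,1]^d$ needs at least $c\rho^{-(d-1)}$ evaluations of $F$.

We place a copy of $F$ at each zero $c_i$ of $V$ in $\mathcal X$. Choose $s>0$ so that the cubes $c_i+s[-3,3]^d$ are disjoint and lie in $\operatorname{int}\mathcal X$, and so that $V(c_i+sz)=A_iz$ on them with $A_i$ invertible. Let $\Pi$ be the projection onto $[-1,1]^d$. Let $\kappa$ be a smooth $[0,1]$-valued function that equals one on $[-2,2]^d$ and is supported in $(-3,3)^d$. Define
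$$V_F(c_i+sz)=A_i\bigl(z-\kappa(z)F(\Pi z)\bigr)\qquad(z\in[-3,3]^d),$$
and let $V_F=V$ elsewhere.

One evaluation of $F$ determines a value of $V_F$. On a fixed convex neighborhood of $\mathcal X$, the field $V_F$ is $H'$-Lipschitz, with $H'$ independent of $F$. At feasible points outside the cubes $c_i+s[-2,2]^d$, its norm is bounded below by a positive constant independent of $F$. Inside these cubes,
$$\|\Pi z-F(\Pi z)\|\le\|z-F(\Pi z)\|\le C\|V_F(c_i+sz)\| .$$
Thus, for small $\delta$, a feasible point with $\|V_F(x)\|\le4H'\delta$ yields a $C\delta$-approximate fixed point of $F$.

Run the simulation with $G=V_F/\|V_F\|$, setting $G=0$ at zeros of $V_F$. If $T\le c\delta^{-(d-1)}$ with $c$ small, the theorem of Chen and Deng gives an $F$ for which the output satisfies $\|V_F(x)\|>4H'\delta$. Then
$$\|V_F(y)-V_F(x)\|\le\tfrac12\|V_F(x)\|\qquad(y\in\mathbb B_{2\delta}(x)),$$
so $\langle G(y),G(x)\rangle\ge1/2\ge a$ on that ball. Since $V_F=V$ near $\partial\mathcal X$, (2.1) shows that $x$ is regular for $G$.

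For $\epsilon=L\delta^2$ and sufficiently small $c$, this contradicts (6.2). The lower bound for smaller $\epsilon$ follows by monotonicity. Together with Theorems 4.1 and 5.1, this proves Theorem 3.1. ∎

## 7 Discussion and conclusion

At high accuracy, the topology of the feasible set decides which oracle information matters. If $\chi(\mathcal X)\ne0$, subgradients yield exact Goldstein stationary points, and function values save at most a constant factor. If $\chi(\mathcal X)=0$, the entire germ of the objective saves at most a polylogarithmic factor over its value, at fixed $\delta$.

Several questions remain. We have not determined whether the factor $\log^3(L/\epsilon)$ can be removed. The optimal dependence of $C_\delta$ on $\delta$ is also open, as is the complexity for $\chi(\mathcal X)\ne0$ when $\epsilon\gg L\delta^2$. The upper bounds count oracle calls and make no claim about arithmetic cost. Finally, Section 4.4 translates an entire path rigidly, so an extension to Riemannian notions of Goldstein stationarity would need another argument.

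## Appendix A Proofs of the geometric lemmas

*Proof of Lemma 2.2.* In an epigraph chart, $\mathcal X=\{g_i\le0\}$, where $g_i(z)=\varphi_i(z_1,\dots,z_{d-1})-z_d$ and $\varphi_i$ is Lipschitz. At a boundary point, the nonzero limiting normals are the positive multiples of the limiting subgradients of $g_i$. The convex hull of these subgradients is $\partial g_i$ [18, Chapters 8–9]. The downward vertical vector is therefore outward in the chart. A smooth partition of unity combines these vectors into a smooth outward field $V$.

Use the same partition to combine the functions $g_i$ into a Lipschitz function $g$ near $\partial\mathcal X$. There $\mathcal X=\{g\le0\}$. All $g_i$ vanish on the boundary, so upper semicontinuity of $\partial g_i$ gives $\langle\nabla g,V\rangle\ge c>0$ almost everywhere in a smaller neighborhood. A sufficiently close mollification $\tilde g$ satisfies $\langle\nabla\tilde g,V\rangle>0$ on a fixed collar of $\partial\mathcal X$. Smoothing along a transversal field in this way is standard; see [13].

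Fix a small $s>0$, take $|\tilde g-g|<s/2$, and remove from $\mathcal X$ the collar points with $\tilde g>-s$. What remains is a compact smooth domain $\mathcal X'$, and $V$ points outward on its boundary. The flow of $-V$, stopped on reaching $\mathcal X'$, is a deformation retraction of $\mathcal X$ onto $\mathcal X'$. The Poincaré–Hopf theorem [17] gives
$$\deg(V,\operatorname{int}\mathcal X,0)=\chi(\mathcal X')=\chi(\mathcal X).$$

A small perturbation makes the zeros of $V$ in $\mathcal X$ nondegenerate. Interpolating with the linearization in a small ball about each zero creates no new zeros and gives (ii).

Suppose that $\chi(\mathcal X)=0$. Since $\mathcal X'$ is connected, all zeros lie inside one smoothly embedded ball in its interior. The map $V/\|V\|$ has degree zero on the boundary of this ball. By Hopf's degree theorem [11, Chapter 5], $V$ can be replaced inside the ball by a nowhere-vanishing field. This gives (iii). ∎

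*Proof of Lemma 4.2.* Let $\mu$ be the uniform probability measure on $U$, and write $|D|=\operatorname{vol}D/\operatorname{vol}\mathbb B_1(0)$. Among origin-symmetric convex bodies $D\subseteq\mathbb B_1(0)$, maximize
$$\mu(D)\,|D|^{-1/\ell}.$$
Such a body contains the segments from the origin to $D\cap U$, so
$$|D|\ge\mathfrak m(U)\,\mu(D)\ge e^{-\ell}\mu(D).$$
In particular, the ratio tends to zero as $|D|\to0$. Volume is continuous and $\mu$ is upper semicontinuous under Hausdorff convergence of convex bodies. Hence a maximizer $D$ exists. Comparison with the unit ball gives
$$\mu(D)\ge|D|^{1/\ell}\ge e^{-1}\mu(D)^{1/\ell},$$
and therefore $\mu(D)\ge e^{-2}$.

By John's theorem, there are linear coordinates in which $\mathbb B_1(0)\subseteq D\subseteq\mathbb B_{\sqrt d}(0)$. Use these coordinates for the rest of the proof. There is $\tau=\tau(d)>0$ such that the part of $D$ within distance $\tau$ of any hyperplane through the origin has at most half the volume of $D$. By maximality, this part has $\mu$-measure at most $2^{-1/\ell}\mu(D)$. The rest of $D$ therefore has $\mu$-measure at least $c/\ell$.

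Partition $D$ into finitely many Borel pieces of diameter at most $\zeta$, where $\zeta$ and the number of pieces will depend only on $d$. Given $b_1,\dots,b_{k-1}$, choose a hyperplane through the origin containing them. In some piece, the points of $U$ farther than $\tau$ from this hyperplane have $\mu$-measure at least $c/\ell$. Let $U_k$ be this set of points, and choose $b_k\in U_k$.

The resulting vectors have norm at most $\sqrt d$ and determinant at least $\tau^d$ in absolute value. Thus $\{\sum_it_ib_i\mid|t_i|\le1/(100d)\}$ contains a ball about the origin whose radius depends only on $d$, and not on $\zeta$. Taking $\zeta$ equal to this radius proves the lemma. ∎
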